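# On the Limits of Linear Network Coding in Content-Centric Mobile Networks with Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a content-centric network of $n$ nodes under the reshuffling mobility model and the protocol interference model. The library has $M$ files of $K$ subpackets with Zipf popularities $p_m$. Each node stores $S$ subpackets and has at most one pending request, and each transmission carries one subpacket. We prove a converse for all causal scalar linear schemes over any finite field. Such schemes may relay, multicast, code across files, and rewrite caches. For $M=\Theta(n^\beta)$, $K=\Theta(n^\gamma)$ and $2K\le S=O(K)$, the maximum throughput is shown to be $\Theta(\min\{1/K,1/\sqrt{KM_\alpha}\})$ when $\beta+\gamma<2/3$, where $M_\alpha=(\sum_m p_m^{2/3})^3$. The whole throughput–delay trade-off is determined when $2\beta+\gamma<1$. In both cases single-hop delivery of maximum distance separable (MDS)-coded subpackets is order-optimal. We also show that scalar linear coding across $n$ unicast sessions needs $\Omega((n/\ln n)^{1/3})$ slots to deliver a block at constant rate. Finally, we extend the caching converse to vector-linear and nonlinear codes when $n$ is sufficiently large relative to the library and the code family.

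## I. Introduction

Caching at mobile devices turns chance encounters into a delivery network. When nodes move fast, an encounter carries only a subpacket of a file. A basic question is whether the nodes should just hand over cached subpackets, or whether relaying, overhearing and coding can do better in order.

### A. Prior Work

Following the capacity analysis of static networks in [2], mobility was shown to allow constant per-node throughput [3] at the price of delay [4]. For fast i.i.d. mobility and deadline $D$, the unicast throughput is $O(\sqrt{D/n})$ [5]. This bound assumes that packets for different destinations are never coded together.

For content-centric traffic, scaling laws were obtained for static networks in [6] and for mobile networks in [7]. Malik, Lim and Shin [1] introduced subpacketization into the latter model and optimized uncoded and MDS-coded placement for a fixed single-hop protocol. They set multihop delivery aside by appeal to [7], which does not consider network coding.

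Coding across requests cannot be dismissed on general grounds. It gives large gains on a shared link [8], although limited subpacketization reduces the gains of certain randomized schemes [10]. It can exploit outdated channel knowledge [14], and it can beat routing even in undirected networks [13]. In static wireless networks, cut-set arguments limit its benefit [9], [11]. For mobile unicast and multicast traffic, trade-offs with network coding were studied in [12].

Under reshuffling, however, information can spread to all nodes in logarithmically many slots, and no geographic cut persists. We are not aware of an order-tight converse for mobile caching that allows relays to code across requests.

### B. Main Contribution

We give such a converse. Its source is the uncertainty of future encounters. The contributions are as follows.

- We bound the throughput of every causal scalar linear scheme in terms of its delay, when a node stores at most a small constant fraction of the library. The bound does not depend on the field size.
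- In the regime of [1], we determine the optimal scalar linear throughput for $\beta+\gamma<2/3$ and the whole trade-off for $2\beta+\gamma<1$. There, relaying, coded multicast, cross-file placement and cache rewriting together gain only a constant factor.
- For unicast blocks, we obtain a polynomial delay bound for scalar linear coding across sessions.
- We extend the caching converse to any finite family $\mathcal C$ of codes, provided that $n\ge(M+\ln n)^4\ln|\mathcal C|$.

The proof offers all requesters a common side-information space at a price per dimension. We show that one slot of encounters achieves little more than publishing the memories of a few nodes.

Several ingredients have precedents. A common random sample that serves many decoders appears in [15]. Counting sparsely generated linear structures is used in [16]. Our field-independent count adapts the zero-pattern argument of [17], which was applied to minrank in [18]. The achievable scheme combines the MDS placement of [1] with the $2/3$-power allocation and content-dependent ranges of [6], [7].

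### C. Organization

Section II defines the model, and Section III states the trade-off. Sections IV and V prove the converse and achievability. Section VI gives the two extensions, and Section VII concludes.

### D. Notations

We write $A+B$ for the sum of subspaces. The parameters $M,K,S$ and the finite $D$ of Theorem 1 are at most $n^{O(1)}$, and $n$ is large. Implicit constants depend only on $\alpha$, $\Delta$ and the constants in the stated scaling assumptions.

## II. Prerequisite and System Model

### A. Overview of Linear Coding

Each subpacket is a vector over a finite field $\mathbb F$. We identify a linear combination of subpackets with its coefficient vector in $\mathbb F^{MK}$. File $m$ is then a $K$-dimensional coordinate subspace $W_m$. A node whose stored combinations span $R$ can decode file $m$ exactly when $W_m\subseteq R$. Such codes are *scalar linear*, meaning that subpackets are not split further.

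### B. System Model

In each slot $t=1,2,\dots$, the $n$ nodes take independent uniform positions on the unit torus, independently of the past. Time $t$ is the end of slot $t$.

We use the protocol model [2] with guard factor $\Delta>0$. Node $u$ receives from a transmitter at distance $\ell$ if and only if every other transmitter is at distance at least $(1+\Delta)\ell$ from $u$. Thus a transmission may reach many nodes, but a node receives at most one subpacket per slot.

The memory of $u$ at time $t$ is a subspace $R_u(t)$ of dimension at most $S$, where $S\ge2K$. It holds the cache, the relayed data and the file being downloaded. The placement $R_u(0)$ is arbitrary. A transmitter $v$ in slot $t$ sends a vector of $R_v(t-1)$. If $u$ receives $y$, with $y=0$ when nothing is received, then it keeps any
$$R_u(t)\subseteq R_u(t-1)+\langle y\rangle .$$

At any time, the scheme may let a node with no pending request issue one. Its file is then drawn, independently of the past, from $p_m\propto m^{-\alpha}$, where $\alpha>0$. The request is complete once that file is contained in the node's memory.

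A *scheme* chooses the field, placement, request times, transmitters and coefficients. It may be centralized and randomized, and control information is free. It must be *causal*: it knows the positions and requests so far, but not future ones.

### C. Performance Metrics

Number the requests in order of issue. Request $j$ asks for file $d_j$ at time $s_j$ and completes at time $e_j$.

**Definition 1 (Throughput and Delay).** A scheme achieves per-node throughput $\lambda$ and average delay $D$ if
$$\limsup_{N\to\infty}\frac{\mathbb E s_N}{N}\le\frac1{n\lambda},\qquad \limsup_{N\to\infty}\frac1N\sum_{j\le N}\mathbb E[e_j-s_j]\le D .$$
The supremum of such $\lambda$ over all schemes is $\lambda^*(D)$. The value $D=\infty$ imposes no delay constraint.

## III. Throughput–Delay Trade-off

Define the tail mass and the effective library size by
$$\varphi=\sum_{m>M/2}p_m,\qquad M_\alpha=\Big(\sum_m p_m^{2/3}\Big)^3\le M .$$
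Summing the Zipf series shows that $M_\alpha$ has the following order.

| $\alpha<1$ | $\alpha=1$ | $1<\alpha<3/2$ | $\alpha=3/2$ | $\alpha>3/2$ |
|---|---|---|---|---|
| $M$ | $M/\ln^2M$ | $M^{3-2\alpha}$ | $\ln^3M$ | $1$ |

For $\alpha<3/2$ we also have $M_\alpha=\Theta(\varphi^2M)$. Throughout, $c=2^{-\alpha-14}$.

**Theorem 1 (Converse).** Let $2K\le S\le cMK$ and $D\ge K$. Suppose that a causal scalar linear scheme achieves throughput $\lambda$, and that either it achieves average delay $D$ or $D\ge1/\lambda$. Then
$$\lambda K=O\left(\frac{SD}{\varphi^2MK}+S\sqrt{\frac{D\ln n}{\varphi^3n}}\right).\tag{1}$$

**Theorem 2 (Achievability).** Let $S\ge2K$, $M\le n/12$ and $\ln^2n\le K\le n/4$. There is a constant $C_0\ge1$ such that, for every $0<\rho\le\min\{1,\sqrt{S/M_\alpha}\}$, a single-hop scheme with a separate MDS code for each file achieves
$$\lambda=\Omega(\rho/K),\qquad D\le C_0K(1+\rho M_\alpha/S).$$

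These are proved in Sections IV and V. Together they give the main result.

**Theorem 3.** Let $M=\Theta(n^\beta)$ and $K=\Theta(n^\gamma)$ with $0<\beta,\gamma<1$, and let $2K\le S=O(K)$. Among causal scalar linear schemes, the following hold.

1. If $\beta+\gamma<2/3$, then
$$\lambda^*(\infty)=\Theta\left(\min\left\{\frac1K,\frac1{\sqrt{KM_\alpha}}\right\}\right).$$
2. If $2\beta+\gamma<1$, then for every $D\ge2C_0K$,
$$\lambda^*(D)=\Theta\left(\min\left\{\frac1K,\frac1{\sqrt{KM_\alpha}},\frac D{KM_\alpha}\right\}\right).$$

Average delay $o(K)$ is not achievable.

*Proof.* The lower bounds follow from Theorem 2 with
$$\rho=\min\{1,\sqrt{S/M_\alpha},\,SD/(2C_0KM_\alpha)\}.$$

Since $\sum_m\dim(W_m\cap R)\le\dim R$, a memory contains half of at most $2S/K=O(1)$ files. The other files have total probability $\Omega(1)$. A request therefore needs $\Omega(K)$ receptions on average, which gives $D=\Omega(K)$ and $\lambda=O(1/K)$. This settles the case $M_\alpha\le K$, which includes $\alpha\ge3/2$.

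Now let $\alpha<3/2$. After lowering $\lambda$ by a constant factor, we may apply Theorem 1 with $D=1/\lambda\ge K$. This yields
$$\lambda^*(\infty)=O\left(\frac1{\varphi\sqrt{MK}}+\frac1\varphi\Big(\frac{\ln n}{n}\Big)^{1/3}\right),\tag{2}$$
and part 1 follows.

For part 2, the remaining case $K<M_\alpha\le M$ has $\gamma\le\beta$, so $\beta+\gamma<2/3$. Part 1 thus covers $D\ge\sqrt{KM_\alpha}$. For smaller $D$, use (1). Its first term dominates when $D\ge\varphi M^2K^2\ln n/n$, and this holds for all $D\ge K$. ∎

**Remark 1.** For $\alpha<1$ and $K=o(M)$, the MDS protocol of [1] has throughput $O(1/M)$. In the range of part 1, the optimum exceeds this by a factor $\Omega(\sqrt{M/K})$. All of that factor is available by scheduling only requesters that have a source nearby.

**Remark 2.** Larger caches are also covered. Suppose that $\alpha<3/2$, $2K\le S=o(M_\alpha)$, $K\ge\ln^2n$ and $n\ge M^{3/2}S^{1/2}K\ln n$. The same substitution in Theorem 1, with Theorem 2, gives $\lambda^*(\infty)=\Theta(\sqrt{S/M_\alpha}/K)$.

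## IV. Converse for Linear Network Coding

### A. Progress with Common Side Information

We track $J$ requests, renumbered $1,\dots,J$. Whether a request is tracked must be known when it is issued. Let $t_0$ be a stopping time no later than any of their issue times.

Let $A_j(t)$ be the memory of the $j$th requester at the time in $[s_j,e_j]$ closest to $t$. For a subspace $P$, put
$$F_t(P)=\sum_{j=1}^J\dim\big(W_{d_j}\cap(A_j(t)+P)\big).$$
This is the amount of requested data that would be decodable if $P$ were public. It is nondecreasing in $P$ and lies in $[0,JK]$.

### B. The Effect of One Slot

Fix slot $t$ and condition on everything before it. Write $R_u=R_u(t-1)$. Call $u$ *active* if it has a pending tracked request, and let $W^u$ be the requested file. Set $W^u=0$ for the other nodes, and put $E_u=R_u+W^u$, so that $\dim E_u\le2S$.

Define a directed graph $\Gamma_P$ by the out-neighborhoods
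$$\Gamma_P(u)=\big\{v\ne u:\ \dim\big(W^u\cap(R_u+E_v+P)\big)>\dim\big(W^u\cap(R_u+P)\big)\big\}.$$
These graphs do not depend on the positions in slot $t$.

Fix $\kappa\ge2$. Two points are *near* if their distance is at most $\ell$, where $\pi\ell^2=1/\kappa$. For any loopless directed graph $\Gamma$ on the nodes, let $Y(\Gamma)$ count the nodes $u$ that are near some member of $\Gamma(u)$.

The first lemma reduces coded multicast to pairwise encounters.

**Lemma 1.** For every $P$, we have $F_t(P)\le F_{t-1}(P)+Y(\Gamma_P)+O(\kappa)$.

*Proof.* Say that an active node $u$ receiving $y$ *gains* if adding $y$ to $R_u+P$ enlarges its intersection with $W^u$. The increase of $F$ is at most the number of gaining nodes. A gaining node has two properties:

- its received vector satisfies $y\in E_u+P$;
- if also $y\in E_v+P$ for some $v\ne u$, then $v\in\Gamma_P(u)$.

By the second property, $Y(\Gamma_P)$ counts every node that gains from a near transmitter.

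Partition the torus into $O(\kappa)$ squares of diameter at most $\min\{1,\Delta\}\ell$. Suppose that $u,u'$ in one square receive from distinct $v,v'$ at distances $\ell_1\ge\ell_2>\ell$. Then $v'$ is within $\ell_2+\Delta\ell<(1+\Delta)\ell_1$ of $u$, which violates the protocol model.

Hence all nodes of a square that gain from a far transmitter receive the same $y$. Pick one of them, $u_0$. Since $y\in E_{u_0}+P$, each of the others has the near node $u_0$ as an out-neighbor. So $Y(\Gamma_P)$ misses at most one gaining node per square. ∎

A set $U$ of nodes *covers* $u$ if it meets $\Gamma(u)$. Let $\operatorname{cov}_\Gamma(U)$ count the covered nodes, and define
$$\operatorname{val}(\Gamma)=\max_U\Big[\operatorname{cov}_\Gamma(U)-\frac{\kappa^2}{512n}|U|\Big].$$
The next lemma compares the separate neighborhoods of all nodes with one common set.

**Lemma 2.** For every fixed $\Gamma$, we have $\mathbb E\exp\big((Y(\Gamma)-\operatorname{val}(\Gamma))/5\big)\le e^{3\kappa/5}$.

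*Proof.* See Appendix A. ∎

The relevant $P$ depends on the positions, so we need this comparison for all $P$ at once. This is where subpacketization enters.

**Lemma 3.** Let $1\le k\le n^{O(1)}$ be an integer. The family $\mathcal G=\{\Gamma_P:\dim P\le k\}$ satisfies $\ln|\mathcal G|=O(kS\ln n)$, whatever the field.

*Proof.* See Appendix B. ∎

**Proposition 1.** For integers $T\ge1$ and $1\le k\le n^{O(1)}$,
$$\mathbb E F_{t_0+T}(0)\le\mathbb E\max_{\dim P\le k}F_{t_0}(P)+O\Big(T\sqrt{nSJK/k}+TkS\ln n\Big).$$

*Proof.* Set $w=JK/k$ and $\kappa=2+32\sqrt{nSw}$, and define
$$\Phi_t=\max_P\,[F_t(P)-w\dim P].$$
Since $\Phi_t\ge F_t(0)\ge0$, every maximizer has dimension at most $k$.

Let $P$ attain $\Phi_t$, let $U$ attain $\operatorname{val}(\Gamma_P)$, and put $P'=P+\sum_{v\in U}E_v$. By the definition of $\Gamma_P$,
$$F_{t-1}(P')\ge F_{t-1}(P)+\operatorname{cov}_{\Gamma_P}(U).$$
The additional price is
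$$w(\dim P'-\dim P)\le2Sw|U|\le\frac{\kappa^2|U|}{512n}.$$
Therefore $F_{t-1}(P)-w\dim P\le\Phi_{t-1}-\operatorname{val}(\Gamma_P)$. Lemma 1 now gives, on every sample path,
$$\Phi_t-\Phi_{t-1}\le\max_{\Gamma\in\mathcal G}\,[Y(\Gamma)-\operatorname{val}(\Gamma)]+O(\kappa).$$

The family $\mathcal G$ is determined before the slot. By Lemma 2 and Jensen's inequality, the maximum has conditional expectation at most $3\kappa+5\ln|\mathcal G|$. Apply Lemma 3 and sum over the $T$ slots. ∎

### C. Proof of Theorem 1

It remains to control the initial term. The memory of a requester may depend on all earlier requests, and the next lemma allows this.

**Lemma 4.** For $j=1,\dots,J$, let a subspace $A_j$ of dimension at most $S$ be chosen from the past. Then draw $d_j$, with each value having conditional probability at most $p^*$. If $J,k\le n^{O(1)}$ and $p^*(S+k)\le2^{-12}K$, then
$$\mathbb E\max_{\dim P\le k}\sum_j\dim\big(W_{d_j}\cap(A_j+P)\big)\le JK/4+O(KkS\ln n).$$

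*Proof.* See Appendix C. ∎

If $n\lambda D<1$, then $\lambda K<1/n$ and (1) is immediate. We may also assume $\lambda\le n^{O(1)}$. Indeed, the right side of (1) is $n^{O(1)}$, and lowering $\lambda$ to any value above $1/K$ preserves the hypotheses. Put
$$J=2\lceil n\lambda D\rceil\le4n\lambda D,\qquad T=\lceil50D/\varphi\rceil .$$

Group the requests for files $m>M/2$ into consecutive batches of $J$. Let $\tau_i$ be the time from the first issue in batch $i$ until half of the batch is complete. Let $\sigma_i$ be the time between its first and last issues. Markov's inequality gives
$$\tau_i\le\sigma_i+\frac2J\sum_{j\in\text{batch }i}(e_j-s_j).\tag{3}$$
If $D\ge1/\lambda$, the last term can be dropped, because $J\ge2n$ and at most $n$ requests are pending.

We claim that some batch has $\Pr(\tau_i\le T)\ge3/4$. Suppose not. With probability tending to one as $N\to\infty$, the first $\lfloor\varphi N/(2J)\rfloor$ batches lie among the first $N$ requests. Sum (3) on this event, take expectations, and divide by $N$. In the limit,
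$$\frac{\varphi T}{8J}\le\frac1{n\lambda}+\frac{2D}J\le\frac{6D}J,$$
which contradicts the choice of $T$.

Track such a batch, with $t_0$ its first issue time. Then $\mathbb EF_{t_0+T}(0)\ge3JK/8$. Each file in the batch has conditional probability at most $p^*=2^{\alpha+1}/M$, so Lemma 4 applies for $k\le cMK$. Since $T\ge K$, Proposition 1 gives
$$JK/8=O\Big(T\sqrt{nSJK/k}+TkS\ln n\Big).$$
Consequently,
$$JK=O\big(T^2nS/k+TkS\ln n\big).\tag{4}$$
Taking $k=\lfloor\min\{cMK,\sqrt{Tn/\ln n}\}\rfloor$ and using $J\ge n\lambda D$ proves (1). ∎

## V. Order-Optimal MDS-Coded Caching

This section proves Theorem 2. We take $n$ even for simplicity and split the nodes into two halves, which serve each other in alternate slots. We describe one direction, with *helpers* serving *requesters*, and call its slots *rounds*.

### A. Cache Allocation Strategy

Let $\zeta=\sum_mp_m^{2/3}$, and define
$$r_m=\min\left\{\frac n2,\left\lfloor\frac{nS}{12}\Big(\frac{p_m^{2/3}}\zeta+p_m+\frac1M\Big)\right\rfloor\right\},$$
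$$a_m=\min\left\{\frac1{r_m},\frac{1+p_m^{-1/3}/\zeta}{n\rho}\right\},\qquad T_m=\left\lceil\frac{32K}{r_ma_m}\right\rceil.$$
Then $r_m\ge2K$ and $\sum_mr_m\le nS/4$. Encode file $m$ with an $(r_m,K)$ MDS code over a field of size at least $n$. Deal the coded subpackets cyclically to the helpers. Each helper holds at most one per file and at most $S-K$ in total.

The definitions give
$$\sum_mp_ma_m\le\frac2{n\rho},\qquad\frac{p_m}{r_m}\le\frac{2p_m}n+\frac{24}{nS}.\tag{5}$$
Moreover, either $r_ma_m\ge1/2$ or $r_ma_m\ge Sp_m^{1/3}/(24\rho\zeta^2)$. Hence
$$\bar T:=\sum_mp_mT_m=O\big(K(1+\rho M_\alpha/S)\big)=O(K/\rho).\tag{6}$$

### B. Content Delivery

Before each round, idle requesters issue a Poisson number of requests with mean $\epsilon n\rho/K$, where $\epsilon$ is a small constant. A request for file $m$ is allotted $T_m$ rounds.

Its node $u$ examines the disc of area $a_m$ centered at $u$, whose radius we denote by $\ell_u$. It is a *candidate* if this disc contains a helper with a subpacket of $m$ that $u$ has not yet received. A candidate $u$ is served by one such helper, unless another candidate $u'$ with $\ell_{u'}\ge\ell_u$ lies within distance $(3+\Delta)\ell_{u'}$. Any two served nodes are more than $(3+\Delta)\max\{\ell_u,\ell_{u'}\}$ apart, so the protocol model is respected.

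A request *fails* if it is unfinished after its allotted rounds. It is then finished in at most $K$ inserted slots, each with a single transmitter. If an arrival finds no idle requester, some pending request is declared failed and is finished in the same way.

### C. Performance

Let $X_m$ count the requests for $m$, finished or not, whose allotted rounds include a given round. These are independent Poisson variables with means at most $33\epsilon n\rho p_m/(r_ma_m)$. Consider the loads
$$\frac1n\sum_mX_m,\qquad\Lambda=\sum_mX_mr_ma_m^2,\qquad\Lambda_v=\sum_{m\text{ stored at }v}X_ma_m .$$
Call the round *light* if every load is at most $1/(16(3+\Delta)^2)$. An arrival before a light round always finds an idle requester.

By (5) and (6), each load has mean $O(\epsilon)$. Its coefficients are at most $1/K$, so its exponential moment at parameter $K$ is $e^{O(\epsilon K)}$. For small $\epsilon$, a round is therefore light except with probability $ne^{-\Omega(K)}$. This remains true after adding one tagged request.

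Condition on the arrival process, and consider an unfinished request for $m$ in a light round. At least $r_m/2$ helpers are useful, so the node is a candidate with probability at least $r_ma_m/4$.

To bound blocking, take a union bound over its helper $v$, the blocking requester, and that requester's helper $v'$. Separating $v'\ne v$ from $v'=v$, the probability of being a blocked candidate is at most
$$(3+\Delta)^2r_ma_m\big(\Lambda+\max_v\Lambda_v\big)\le r_ma_m/8 .$$
The node is thus served with probability at least $r_ma_m/8$, whatever happened earlier. If all its rounds are light, the Chernoff bound shows that it fails with probability at most $e^{-K}$.

Since $T_m\le33Kn$ and $K\ge\ln^2n$, the long-run expected fraction of failed requests is $n^{-\omega(1)}$. Each failure inserts at most $K$ slots and delays at most $n$ requests. The throughput is therefore $\Omega(\rho/K)$, and the average delay is at most $2\bar T+O(1)$. ∎

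## VI. Extensions

### A. Unicast Traffic

Suppose that node $u$ initially holds only its own block $W_u$ of $K$ subpackets, which is destined for node $u+1$ modulo $n$. Memory is unlimited.

**Theorem 4.** If a causal scalar linear scheme delivers, in expectation, at least half of all subpackets within $T$ slots, then
$$K/T=O\big(T^{3/2}\sqrt{\ln n/n}\big).$$
In particular, $K/T=\Omega(1)$ requires $T=\Omega((n/\ln n)^{1/3})$.

*Proof.* Necessarily $K\le2T$, so we may assume $T\le n$. We may also assume that nothing is discarded and take $S=4T$. Proposition 1 does not use the law of the requests, so it applies with $J=n$ and $t_0=0$.

Properly color the cycle of nodes with three colors. For one color class, let $B$ be the sum of its blocks $W_u$. The spaces $W_{u-1}\cap(W_u+P)$ of this class are independent modulo $B$ and lie in $B+P$. Their dimensions therefore sum to at most $\dim P$. Hence $F_0(P)\le3\dim P$.

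Take $k=\lfloor\sqrt{Tn/\ln n}/12\rfloor\le nK/12$. The initial term is at most $nK/4$, while $\mathbb EF_T(0)\ge nK/2$. So (4) holds, which gives $nK=O(T^{5/2}\sqrt{n\ln n})$. ∎

This is weaker than the bound of [5], but it allows the coding across destinations that [5] excludes.

### B. Vector-Linear and Nonlinear Codes

Let the subpackets be independent and uniform on a finite alphabet, and measure entropy in subpackets. Identify functions of the library that determine each other. Let $\mathcal C$ be a finite family of such functions that contains the constants and the files and is closed under pairing.

In a *$\mathcal C$-scheme*, every memory is a member of $\mathcal C$ with entropy at most $S$. A transmission is a function of the sender's memory with entropy at most one. The new memory is a function of the old memory and the reception. A request completes when the memory determines the file. The functions and the schedule are chosen causally and independently of the library's value.

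**Theorem 5.** Let a $\mathcal C$-scheme satisfy the hypotheses of Theorem 1 other than scalar linearity. If $n\ge(M+\ln n)^4\ln|\mathcal C|$, then
$$\lambda K=O\big(SD/(\varphi^2MK)\big).$$

*Proof.* The case $n\lambda D<1$ is again immediate. Otherwise choose $J$, $T$ and the batch as in Section IV-C. Put $k=cMK$, $w=JK/k$ and $\kappa=n/M+\sqrt{nSw}$. Define
$$F_t(P)=\sum_jI(W_{d_j};A_j(t),P),\qquad\Phi_t=\max_{P\in\mathcal C}\,[F_t(P)-wH(P)],$$
where the entropies are over the library alone. Maximizers have $H(P)\le k$.

*Initial term.* For fixed $P$ with $H(P)\le k$, independence of the files gives $\sum_mI(W_m;A_j,P)\le S+k$. Each summand of $F_{t_0}(P)/K$ thus lies in $[0,1]$ and has conditional mean at most $2^{-12}$. So $\mathbb Ee^{F_{t_0}(P)/K}\le e^{J/4}$, and
$$\mathbb E\Phi_{t_0}\le JK/4+K\ln|\mathcal C|.$$

*One slot.* Let $E_v=(R_v,W^v)$ and $E_U=(E_v)_{v\in U}$. Let $N_u$ be the set of other nodes near $u$. Define
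$$g_u(U)=\min\{1,I(W^u;E_U\mid R_u,P)\},\qquad Y_P=\sum_ug_u(N_u).$$
A near transmission increases the term of $u$ by at most $g_u(N_u)$.

For the single far packet $y$ of a square, order its active receivers, and let $B_u$ be the set of those before $u$. By the chain rule, the gain of $u$ is at most
$$g_u(N_u)+I(y;E_u\mid P,E_{B_u}).$$
The last terms sum to at most $H(y)\le1$. Hence $F_t(P)\le F_{t-1}(P)+Y_P+O(\kappa)$.

Let $U$ contain each node independently with probability $1/\kappa$. Then $N_u$ has the law of $U\setminus\{u\}$, so $\mathbb EY_P\le\mathbb E\sum_ug_u(U)$, with the past fixed. Comparing $P$ with $(P,E_U)$ and averaging over $U$ gives
$$\Phi_t-\Phi_{t-1}\le\max_P\,(Y_P-\mathbb EY_P)+2Swn/\kappa+O(\kappa).$$

*Concentration.* With probability at least $1-n^{-2}$, every $|N_u|$ is at most $L=20(M+\ln n)$. On this event, $Y_P$ is $(2L+1)$-Lipschitz for the Hamming distance on position vectors. Extend it to a function $\tilde Y_P$ with the same Lipschitz constant and values in $[0,n]$. This changes its mean by at most $1/n$.

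The bounded differences inequality [19] gives $\mathbb Ee^{s(\tilde Y_P-\mathbb E\tilde Y_P)}\le e^{s^2n(2L+1)^2/8}$ for all $s$. So the expected maximum above is $O(L\sqrt{n\ln|\mathcal C|})=O(n/M)$.

Summing over $T\ge K$ slots yields $JK=O(T\sqrt{nSJ/M}+Tn/M)$. Thus $JK=O(T^2nS/(MK))$, as required. ∎

For linear codes that split each subpacket into $b$ symbols of $GF(q)$, we have $\ln|\mathcal C|\le(MKb)^2\ln q$. If $6\beta+2\gamma<1$ and $q\le n^{O(1)}$, an order gain over Theorem 3 therefore requires $b=n^{\Omega(1)}$. For a fixed library and alphabet, Theorem 5 covers arbitrary nonlinear coding functions once $n$ is large enough.

## VII. Concluding Remarks

In the ranges of Theorem 3, single-hop MDS delivery is order-optimal among all causal scalar linear network codes. The argument rests on a count: a side-information space of limited dimension has too few degrees of freedom to fit the random encounters of many nodes.

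Outside these ranges, (1) and (2) still hold under their stated hypotheses but need not match Theorem 2. The exact unicast trade-off is also not determined here. Our results do not exclude gains from splitting subpackets arbitrarily finely, or from advance knowledge of the mobility.

## Appendix

### A. Proof of Lemma 2

*An upper-tail estimate.* For every loopless graph $\Gamma'$ on nodes with independent uniform positions,
$$\mathbb Ee^{Y(\Gamma')/2}\le\exp\Big(\sum_u|\Gamma'(u)|/\kappa\Big).\tag{7}$$
To see this, let $\Gamma^<$ and $\Gamma^>$ consist of the edges pointing to smaller and larger indices. Revealing the positions in increasing order gives
$$\mathbb Ee^{Y(\Gamma^<)}\le\exp\Big((e-1)\sum_u|\Gamma^<(u)|/\kappa\Big).$$
The reverse order handles $\Gamma^>$. The Cauchy–Schwarz inequality then gives (7).

*Choosing a cover.* Put $\theta=\kappa^2/n$, and let $U^*$ maximize $\operatorname{cov}_\Gamma(U)-\theta|U|$. Let $B$ be the set it covers, and put $z=\theta|U^*|$. Then $\operatorname{val}(\Gamma)\ge|B|-z/512$.

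Write $Y(\Gamma)=|B|-Z+Y'$. Here $Z$ counts the nodes of $B$ with no near out-neighbor, and $Y'$ counts the nodes outside $B$ that have one.

By maximality, each node covers at most $\theta$ nodes outside $B$. So (7) gives
$$\mathbb Ee^{Y'/2}\le e^{n\theta/\kappa}=e^\kappa.\tag{8}$$
Also by maximality, every set $U$ leaves at least $z-\theta|U|$ nodes of $B$ uncovered.

*Uncovered area.* Fix the positions. Let $x_u=|\Gamma(u)|/\kappa$, let $f_u$ be the area near no member of $\Gamma(u)$, and put $\eta_u=e^{-x_u}f_u$.

Form a random set by taking the nodes near a uniform point and adding each node independently with probability $1/\kappa$. Let $U$ be the union of four independent such sets. Then $\theta\,\mathbb E|U|\le8\kappa$, and $u$ is uncovered with probability at most $\eta_u^4$. Hence, for all positions,
$$\sum_{u\in B}\eta_u^4\ge z-8\kappa.\tag{9}$$

*A lower-tail estimate for $Z$.* Independently of the positions, draw $\delta$ uniformly from $(0,1)$ and mark each node independently with probability $\delta^2/16$. Let $G$ consist of the marked $u\in B$ such that

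- the area near no unmarked member of $\Gamma(u)$ is at least $\delta$, and
- at most $\delta\kappa/8$ members of $\Gamma(u)$ are marked.

If $\delta\le\eta_u$, the first condition holds and $x_u\le1/\delta$. By Markov's inequality the second then holds with probability at least $1/2$, independently of the mark of $u$. Using (9),
$$\mathbb E\big[\delta|G|\,\big|\,\text{positions}\big]\ge\sum_{u\in B}\int_0^{\eta_u}\frac{\delta^3}{32}\,d\delta\ge\frac{z-8\kappa}{128}.\tag{10}$$

Now condition instead on $\delta$, the marks and the unmarked positions. These determine $G$, and the marked positions remain independent and uniform. Let $Z_1$ count the nodes of $G$ near no unmarked out-neighbor. Let $Z_2$ count the nodes of $G$ near a marked out-neighbor. Independence and (7) give
$$\mathbb Ee^{-Z_1}\le e^{-\delta|G|/2},\qquad\mathbb Ee^{Z_2/2}\le e^{\delta|G|/8}.$$
Since $Z\ge Z_1-Z_2$, Hölder's inequality bounds the conditional mean of $e^{-Z/3}$ by $e^{-\delta|G|/12}$.

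Thus $\mathbb Ee^{\delta|G|/12-Z/3}\le1$ unconditionally. As $Z$ depends only on the positions, Jensen's inequality and (10) yield
$$\mathbb Ee^{-Z/3}\le e^{-(z-8\kappa)/1536}.\tag{11}$$

*Conclusion.* We have $Y(\Gamma)-\operatorname{val}(\Gamma)\le Y'-Z+z/512$. By (8), (11) and Hölder's inequality,
$$\mathbb Ee^{(Y(\Gamma)-\operatorname{val}(\Gamma))/5}\le e^{z/2560}\big(\mathbb Ee^{Y'/2}\big)^{2/5}\big(\mathbb Ee^{-Z/3}\big)^{3/5}\le e^{3\kappa/5}.\qquad∎$$

### B. Proof of Lemma 3

For $X\subseteq\mathbb F^N$, let $h_\nu(X)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $\nu$. It is subadditive under unions, and $1\le h_\nu(X)\le(\nu+1)^N$ for nonempty $X$. We first prove a variant of the zero-pattern bound of [17].

**Lemma 5.** Consider $g$ matrices, each having at most $k$ columns that depend linearly on $x\in\mathbb F^N$, with the other columns constant. Partition $X$ into classes $X_i$ according to the vector of their ranks. Then
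$$\sum_ih_\nu(X_i)\le h_{\nu+gk}(X).$$

*Proof.* Allowing coefficients in the algebraic closure of $\mathbb F$ does not change $h_\nu$. If a matrix has rank $r$ on $X_i$, some linear combination of its $r\times r$ minors vanishes nowhere on the finite set $X_i$. For $r=0$, use the constant $1$.

Let $f_i$ be the product of these combinations over the $g$ matrices. It has degree at most $gk$, and it vanishes on any class where some matrix has smaller rank. Order the classes by nondecreasing sum of ranks. Then $f_i$ vanishes on all earlier classes.

Multiply $f_i$ by $h_\nu(X_i)$ polynomials of degree at most $\nu$ that are independent on $X_i$. The resulting polynomials, over all $i$, form a block-triangular system and are independent on $X$. ∎

To prove Lemma 3, let $Q=\sum_{u,v}\big(P\cap(E_u+E_v)\big)$. For $A\subseteq E_u+E_v$, we have
$$W^u\cap(A+P)=W^u\cap(A+Q),$$
because the $P$-component of any vector on the left lies in $W^u+A$. Hence $\Gamma_P=\Gamma_Q$.

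The space $Q$ is spanned by $k$ vectors, possibly zero, each lying in some $E_u+E_v$. There are at most $n^{2k}$ choices of the pairs. Given the pairs, the vectors depend linearly on $4Sk$ coordinates.

For a file $W$,
$$\dim(W\cap(A+Q))=K+\dim(A+Q)-\dim(W+A+Q).\tag{12}$$
So $\Gamma_Q$ is determined by the ranks of at most $4n^2$ matrices of the kind in Lemma 5. Taking $\nu=0$ gives
$$|\mathcal G|\le n^{2k}(4n^2k+1)^{4Sk}.\qquad∎$$

### C. Proof of Lemma 4

Say that a space $B$ *exposes* file $m$ if $\dim(W_m\cap B)\ge K/8$. A space of dimension at most $S+k$ exposes at most $8(S+k)/K$ files. Their total conditional probability is at most $2^{-9}$.

*Encoding $P$.* Given $P$, build a linearly independent list of vectors. At step $j$, add vectors from $P\cap(W_{d_j}+A_j)$ until the span of the list contains this intersection. At most $k$ vectors are added in total.

Record their steps by $\mathbf t\in\{1,\dots,J+1\}^k$, with $J+1$ meaning unused. Record their coordinates by $x\in\mathbb F^{2Sk}$, in spanning sets determined by the corresponding $d_j$ and $A_j$. For any such pair $(\mathbf t,x)$, let $Q_j(x)$ be the span of the vectors assigned to steps before $j$.

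If nothing is added at step $j$, then $A_j+P$ exposes $d_j$ exactly when $A_j+Q_j(x)$ does.

*A fixed pattern.* Fix $\mathbf t$ and a set $I$ of $L$ steps. Let $X_j$ be the set of $x$ such that $A_i+Q_i(x)$ exposes $d_i$ for every $i\in I$ with $i\le j$.

For $j\in I$, the set $X_{j-1}$, the space $A_j$ and the map $Q_j$ are known before $d_j$ is drawn. By (12), the ranks of at most $2M$ matrices determine which files are exposed. Partition $X_{j-1}$ by these ranks. Each class survives into $X_j$ with probability at most $2^{-9}$. Subadditivity and Lemma 5 give
$$\mathbb E[h_\nu(X_j)\mid\text{past}]\le2^{-9}h_{\nu+2Mk}(X_{j-1}).$$
Iterating,
$$\Pr(X_J\ne\emptyset)\le\mathbb Eh_0(X_J)\le2^{-9L}(2MkJ+1)^{2Sk}.$$

*Union bound.* There are at most $2^J(J+1)^k$ choices of $(I,\mathbf t)$. Take $L=\lceil J/8+CkS\ln n\rceil$ with a sufficiently large constant $C$. Then, except with probability at most $1/J$, every $P$ of dimension at most $k$ has fewer than $L+k$ steps at which $A_j+P$ exposes $d_j$.

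The expectation in the lemma is therefore at most
$$JK/8+K(L+k)+K=JK/4+O(KkS\ln n).\qquad∎$$
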